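# A Direct Proof of the Max-Plus Error Bound for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Bach bound the error of max-plus approximate value iteration by the horizon times the sum of two projection errors and an oracle error. We derive this bound directly from the equations of the algorithm, with one exchange of maxima and one two-sided scalar inequality. The proof uses no auxiliary fixed point and no result about projection operators. It also shows that the sum of the two projection errors can be replaced by their maximum, and a three-state example attains the resulting bound.

## 1. Introduction

Max-plus methods approximate the optimal value function of a deterministic Markov decision process (MDP) by a maximum of finitely many shifted basis functions. The variational method studied here was introduced for optimal control by [AGL08]. It was carried over to finite MDPs by [Bac19], and to continuous state spaces by [BB20].

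The main guarantee of [BB20], its Proposition 1, bounds the error of this method when the precomputed coefficients are inexact. Its proof factors the exact method through two non-expansive projections and introduces the fixed point of that method. It then compares this fixed point separately with the true solution and with the computed one. We compare the last two directly.

This note contains:

- a direct proof of that proposition, in a stronger form (Section 4.1);
- an example showing that the stronger form is optimal (Section 4.2);
- the resulting guarantee for the dictionaries used in [BB20] (Section 4.3).

**Setting:** The MDP has a non-empty state space $\mathcal S$, a finite non-empty action space $\mathcal A$, a bounded reward $r:\mathcal S\times\mathcal A\to\mathbb R$, transition maps $\varphi_a:\mathcal S\to\mathcal S$, and a discount factor $\gamma\in[0,1)$. Its Bellman operator is

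$$TV(s):=\max_{a\in\mathcal A}\,\big[r(s,a)+\gamma V(\varphi_a(s))\big],$$

and its optimal value function $V^*$ is the bounded solution of $TV^*=V^*$. In [BB20], $\mathcal S$ is a compact subset of $\mathbb R^d$. Here it may be any set, except in Section 4.3.

## 2. Max-Plus Linear Approximations

For two functions on $\mathcal S$, write $\langle f,g\rangle:=\sup_{s\in\mathcal S}[f(s)+g(s)]$. Let $\mathcal W$ and $\mathcal Z$ be finite non-empty dictionaries of real functions on $\mathcal S$. The lower and upper projections of $V^*$ are

$$\underline V(s):=\max_{w\in\mathcal W}\Big[w(s)+\inf_{\mathcal S}(V^*-w)\Big],\qquad \overline V(s):=\min_{z\in\mathcal Z}\big[\langle z,V^*\rangle-z(s)\big].$$

In [BB20] they are written $WW^+V^*$ and $Z^{\top+}Z^\top V^*$. As in that paper, the coefficients $\inf_{\mathcal S}(V^*-w)$ and $\langle z,V^*\rangle$ are taken to be real, which means that the dictionary functions are bounded above. The two projection errors are

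$$\varepsilon_W:=\|\underline V-V^*\|_\infty,\qquad \varepsilon_Z:=\|\overline V-V^*\|_\infty .$$

## 3. Approximate Value Iteration

The algorithm receives approximations $\hat K_{z,w}$ of the numbers

$$K_{z,w}:=\langle z,Tw\rangle=\sup_{s,a}\,\big[z(s)+r(s,a)+\gamma w(\varphi_a(s))\big],$$

with oracle error $\delta:=\max_{z,w}|\hat K_{z,w}-K_{z,w}|$. It solves

$$\hat\beta(z)=\max_{w\in\mathcal W}\big[\gamma\hat\alpha(w)+\hat K_{z,w}\big],\qquad \hat\alpha(w)=\min_{z\in\mathcal Z}\big[\hat\beta(z)-\langle z,w\rangle\big]. \tag{1}$$

This is the equation $\hat\alpha=M\circ\hat K\,\hat\alpha$ of [BB20]. It has a unique real solution, since substituting the first formula into the second gives a $\gamma$-contraction of $\mathbb R^{\mathcal W}$ in the sup norm. The output is

$$\hat V(s):=\max_{w}\big[w(s)+\hat\alpha(w)\big]=\max_{w}\min_{z}\big[w(s)+\hat\beta(z)-\langle z,w\rangle\big]. \tag{2}$$

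## 4. Error Analysis

### 4.1. Error Bound

**Proposition 1.** *The output $\hat V$ satisfies*

$$\|\hat V-V^*\|_\infty\le\frac{\max\{\varepsilon_W,\varepsilon_Z\}+\delta}{1-\gamma}.$$

*In particular $\|\hat V-V^*\|_\infty\le(\varepsilon_W+\varepsilon_Z+\delta)/(1-\gamma)$, which is Proposition 1 of [BB20].*

*Proof.* We may assume that the right-hand side is finite. Then so is $e:=\|\hat V-V^*\|_\infty$, because the formulas for $\hat V$ and $\underline V$ differ only in finitely many real coefficients.

Exchanging the maximum over $w$ with the supremum in $K_{z,w}$ gives

$$\max_w\big[\gamma\hat\alpha(w)+K_{z,w}\big]=\sup_{s,a}\big[z(s)+r(s,a)+\gamma\hat V(\varphi_a(s))\big]. \tag{3}$$

The left side is within $\delta$ of $\hat\beta(z)$, and the right side is within $\gamma e$ of $\langle z,TV^*\rangle=\langle z,V^*\rangle$. So $|\hat\beta(z)-\langle z,V^*\rangle|\le\gamma e+\delta$ for every $z$.

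Next, since $V^*\ge w+\inf_{\mathcal S}(V^*-w)$ and $\langle z,w\rangle\ge z(s)+w(s)$, we have for all $s,w,z$:

$$w(s)+\inf_{\mathcal S}(V^*-w)\;\le\; w(s)+\langle z,V^*\rangle-\langle z,w\rangle\;\le\;\langle z,V^*\rangle-z(s). \tag{4}$$

Apply $\max_w\min_z$. The left term becomes $\underline V(s)\ge V^*(s)-\varepsilon_W$, and the right term becomes $\overline V(s)\le V^*(s)+\varepsilon_Z$. By (2), the middle term becomes a number within $\gamma e+\delta$ of $\hat V(s)$. Hence $e\le\max\{\varepsilon_W,\varepsilon_Z\}+\gamma e+\delta$. $\square$

**Remark on max-plus indicators:** The proof also applies to a solution $\hat\alpha\in\mathbb R^{\mathcal W}$ when the dictionary functions may take the value $-\infty$, without being identically $-\infty$. Set $\gamma\cdot(-\infty)=-\infty$, and let $\delta\in[0,+\infty]$ be the infimum of the $t\ge0$ with $K-t\le\hat K\le K+t$. In (4), keep only those $w$ for which $w(s)$ is finite. Such $w$ exist when $\varepsilon_W<\infty$, and the others contribute to neither $\hat V(s)$ nor $\underline V(s)$. Then (4) holds in $\mathbb R\cup\{+\infty\}$ and the rest is unchanged.

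### 4.2. Tightness

No smaller bound can be expressed in terms of $\gamma,\varepsilon_W,\varepsilon_Z,\delta$ alone.

**Proposition 2.** *For all $\gamma\in[0,1)$ and $p,q,t\ge0$, there is a three-state instance with $(\varepsilon_W,\varepsilon_Z,\delta)=(p,q,t)$ and $\|\hat V-V^*\|_\infty=(\max\{p,q\}+t)/(1-\gamma)$.*

*Proof.* Take $\mathcal S=\{0,1,2\}$, zero reward, and a single action that sends every state to a state $j$. Then $V^*=0$. Writing functions as triples, let $\mathcal W=\{w_1,w_2\}$ and $\mathcal Z=\{z\}$, where

$$w_1=(0,0,-p),\qquad w_2=(0,q,-p),\qquad z=(0,-q,0).$$

We find $\underline V=w_1$ and $\overline V=-z$, so $\varepsilon_W=p$ and $\varepsilon_Z=q$. Also $K_{z,w}=\gamma w(j)$. Put $\hat K=K+\sigma$, where $\sigma=\pm t$.

Since $\langle z,w_1\rangle=\langle z,w_2\rangle=0$ and $w_2\ge w_1$, equations (1) and (2) give $\hat V=\hat\beta(z)+w_2$ and $\hat\beta(z)=\gamma\hat V(j)+\sigma$. Therefore

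$$(1-\gamma)\hat V(j)=w_2(j)+\sigma .$$

Choose $(j,\sigma)=(1,t)$ if $q\ge p$, and $(j,\sigma)=(2,-t)$ otherwise. Then $|\hat V(j)|$ equals the upper bound of Proposition 1. $\square$

### 4.3. Projection Error

For completeness, we specialize the bound to the dictionaries of [BB20]. The estimate of the projection errors below follows the proof of Proposition 3 of that paper.

**Proposition 3.** *Let $\mathcal S\subset\mathbb R^d$ be covered by non-empty subsets $A_1,\dots,A_n$ of diameter at most $D$, and let $V^*$ be $L$-Lipschitz. Let $\mathcal W=\mathcal Z$ consist of the functions $w_i=-c\,\mathrm{dist}(\cdot,A_i)^k$, where either $k=1$ and $c\ge L$, or $k=2$ and $c>0$. Put $\kappa=0$ in the first case and $\kappa=L^2/(4c)$ in the second. Then $\varepsilon_W,\varepsilon_Z\le LD+\kappa$, and*

$$\|\hat V-V^*\|_\infty\le\frac{LD+\kappa+\delta}{1-\gamma}.$$

*Proof.* Let $s\in A_i$ and $s'\in\mathcal S$, and put $u=\mathrm{dist}(s',A_i)$. Since $\|s-s'\|\le D+u$,

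$$|V^*(s')-V^*(s)|+w_i(s')\le LD+Lu-cu^k\le LD+\kappa .$$

As $w_i(s)=0$, this gives

$$\underline V(s)\ge\inf_{\mathcal S}(V^*-w_i)\ge V^*(s)-LD-\kappa,\qquad \overline V(s)\le\langle w_i,V^*\rangle\le V^*(s)+LD+\kappa .$$

The definitions give $\underline V\le V^*\le\overline V$, so both projection errors are at most $LD+\kappa$. Now apply Proposition 1. $\square$

The term $LD+\kappa$ is half of the one obtained by combining Propositions 1 and 3 of [BB20].

## 5. Comparison with Earlier Proofs

**The operator argument:** Write $P=WW^+$ and $Q=Z^{\top+}Z^\top$ for the two projection operators. For finite horizons, [AGL08, Lemma 9 and Corollary 10] factors one step of the method through $PQ$, and uses non-expansiveness to split the error of $PQ$ into the sum of the errors of $P$ and $Q$. For finite discounted MDPs and exact coefficients, [Bac19, Proposition 1] gives the bound $2\max\{\varepsilon_W,\varepsilon_Z\}/(1-\gamma)$. A contraction analysis of a related min-plus scheme appears in [LB14, Section 7].

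The proof in [BB20] is already short. It has four components:

1. the factorization of the exact method as $PQT$, together with non-expansiveness of $P$, $Q$ and $Z^{\top+}$;
2. an auxiliary function $V_\infty$, the fixed point of $PQT$;
3. a contraction estimate for $\|V_\infty-V^*\|_\infty$, followed by the splitting of [AGL08];
4. a second contraction estimate, for $\|\hat V-V_\infty\|_\infty$.

One can remove $V_\infty$ by merging the two estimates. That shortened proof still needs the factorization, the properties of the projections and the splitting, and it still yields $\varepsilon_W+\varepsilon_Z$.

**What is simplified:** Inequality (4) replaces all three of these remaining ingredients. Its left term does not involve $z$ and its right term does not involve $w$, so taking $\max_w\min_z$ returns the definitions of $\underline V$ and $\overline V$. The projections are never composed, and are never applied to a function other than $V^*$. Each projection error enters on one side only, which is why their maximum appears in the bound.

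**What is inherited:** Identity (3) expresses the max-plus additivity and homogeneity of $T$, on which the algorithm of [AGL08, Bac19, BB20] is built. We use the elementary fact that a supremum or infimum changes by no more than its entries do, which also underlies non-expansiveness. Absorbing $\gamma e$ at the end is standard in discounted dynamic programming.

In operator notation, (4) implies $PV^*\le PQV^*\le QV^*$. This can also be deduced from the known order properties of the projections [CGQ04, AGL08]. Order arguments already give a one-sided comparison with the value function in [AGL08, Proposition 7], in the limit where every function is a test function. Our contribution is the observation that (3) and (4) suffice for the whole error bound, with optimal constants.

## 6. Conclusion

The error bound of [BB20] follows from two facts: $\hat\beta(z)$ is within $\gamma\|\hat V-V^*\|_\infty+\delta$ of $\langle z,V^*\rangle$, and formula (2) evaluated at the values $\langle z,V^*\rangle$ lies between the two projections of $V^*$. The resulting bound is attained for every choice of the discount factor, the projection errors and the oracle error.
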